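# Fast Matrix Multiplication from Three Lines: An Elementary Proof of the Coefficient Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The seven-product algorithms for $2\times2$ matrices all compute the same product, but they amplify rounding noise differently. Xie et al. measure this amplification by a coefficient functional $\Phi$ and show that its minimum is $200/9$, with a unique minimizer up to gauge. Their proof uses geodesic convexity, a moment-map calculation, a symbolic Hessian, and de Groote's classification of rank-7 decompositions. We prove the same theorem without assuming any of these. The minimum and its equality case follow together from the AM–GM inequality and the fact that, at fixed area, the equilateral triangle has the least product of sides. The real case of the classification follows from a dimension count on commutators of $2\times2$ matrices, which we give in full. Every step can be checked by hand.

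## 1 Introduction and Positioning

Strassen's algorithm [1] multiplies two $2\times2$ matrices with seven products. Changing bases gives a continuous family of such algorithms, and in low precision the choice among them matters. Xie, Xie, Cao, Ran, Yang, and Xie [2] model the expected squared fp8 error by $\Phi$, the sum of the squared norms of the seven rank-one terms. Their main theorem determines the minimum of $\Phi$ over all exact real rank-7 decompositions, together with all minimizers. This paper gives a simpler proof of that theorem.

The minimizer is due to Dumas, Pernet, and Sedoglavic [3], who found it by optimizing the related growth factor $\Gamma$ over a restricted family of basis changes. The proof in [2] establishes global optimality on Strassen's orbit by Kempf–Ness theory, and uniqueness by a $6\times6$ Hessian computed symbolically. It then cites de Groote [4] for the fact that there is no other orbit. Liu [5] quotes the result and treats a related worst-case objective, also using de Groote's theorem. We know of no other proof of the optimum.

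Several of our ingredients have precedents. The description of Strassen's algorithm by three lines in the plane appears in Burichenko [6] and Chiantini et al. [7], and its equilateral form in Grochow and Moore [8]. Our dimension count is an equality case of Strassen's commutator bound [9], in the Koszul form of Landsberg and Ottaviani [10]. Koiran [11] and Kothari, Moitra, and Wein [12] turn such bounds into uniqueness theorems for generic low-rank tensors. Yang et al. [13] use the equality case of a different flattening to show that certain $3\times3$ decompositions have at most one invertible first factor. The inequality for triangles is classical.

The paper simplifies both halves of the known proof.

- **The orbit minimum from one inequality.** We multiply the norms of six of the seven terms instead of adding them. The three basis changes then separate, and each contributes the side product of one triangle. This gives the value, global optimality, and uniqueness at once. A reader who accepts de Groote's theorem, as [2] does, needs nothing more.
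- **The classification from one dimension count.** Six spaces of dimension at most two are forced to span a space of dimension twelve. Their sum is therefore direct, and the resulting relations determine all seven terms.

Section 2 fixes notation and Section 3 proves the theorem. Appendix A checks the coordinates of the minimizer, and Appendix B proves the classification.

## 2 The Orbit Objective and Its Three-Line Description

### 2.1 Decompositions and the Coefficient Functional

Let $M_2$ be the space of real $2\times2$ matrices, with matrix units $E_{ij}$ and Frobenius norm $\|\cdot\|$. An exact real rank-7 decomposition $D$ of $\langle2,2,2\rangle$ is an identity

$$
\sum_{i,j,k=1}^{2}E_{ij}\otimes E_{jk}\otimes E_{ki}=\sum_{r=0}^{6}U_r\otimes V_r\otimes W_r,\qquad U_r,V_r,W_r\in M_2. \tag{1}
$$

Here $W_r$ is the transpose of the array of output coefficients, which does not affect its norm. Put

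$$
\lambda_r=\|U_r\|\,\|V_r\|\,\|W_r\|,\qquad \Phi(D)=\sum_r\lambda_r^2 .
$$

In the convention of [2], a *sandwich* $g=(X,Y,Z)\in\mathrm{GL}_2(\mathbb R)^3$ acts on the right by

$$
(U,V,W)\mapsto\bigl(X^\top UY^{-\top},\ Y^\top VZ^{-\top},\ Z^\top WX^{-\top}\bigr).
$$

It takes a decomposition $D$ to a decomposition $D\cdot g$.

The *gauge* transformations are orthogonal sandwiches, permutations of the terms, and rescalings of a term's three factors by scalars with product one. All of them preserve $\Phi$. We absorb the last two by regarding $D$ as the unordered list of its seven tensors.

### 2.2 Three Lines and the Balanced Decomposition

For distinct lines $x,z$ through the origin of $\mathbb R^2$, let $P_{xz}$ be the projection with image $x$ and kernel $z$. We use the same letter for a line and for a vector spanning it, so that

$$
P_{xz}v=\frac{\det(v,z)}{\det(x,z)}\,x. \tag{2}
$$

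For a set $L$ of three distinct lines, let $D_L$ consist of the seven tensors

$$
I\otimes I\otimes I\qquad\text{and}\qquad -P_{xz}\otimes P_{yx}\otimes P_{zy}\quad\text{for the six orderings }(x,y,z)\text{ of }L. \tag{3}
$$

Since $GP_{xz}G^{-1}=P_{Gx,Gz}$, the sandwich $(G^\top,G^\top,G^\top)$ takes $D_L$ to $D_{GL}$. Any three distinct lines have spanning vectors with sum zero, so $\mathrm{GL}_2(\mathbb R)$ is transitive on the sets $L$. Hence all the $D_L$ lie in one orbit.

The *balanced decomposition* $T^*$ of [2] is Strassen's decomposition under the sandwich $(T_\rho,T_\rho,T_\rho)$, where

$$
T_\rho=\begin{pmatrix}\rho^{-1}&\rho/2\\0&\rho\end{pmatrix},\qquad\rho=(4/3)^{1/4}.
$$

Appendix A checks that $T^*=D_{L^*}$, where $L^*$ is spanned by three unit vectors with $p_1+p_2+p_3=0$. In particular, $|\det(p_i,p_j)|=\sqrt3/2$ for $i\ne j$.

## 3 An Elementary Class-Wide Optimality Proof

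### 3.1 The Orbit Minimum and Its Extension to the Class

**Theorem 1 (Xie et al. [2]).** *Every exact real rank-7 decomposition $D$ of $\langle2,2,2\rangle$ satisfies*

$$
\min_{g\in\mathrm{GL}_2(\mathbb R)^3}\Phi(D\cdot g)=\frac{200}{9}.
$$

*Moreover, $\Phi(D)=200/9$ if and only if $D$ is gauge equivalent to $T^*$.*

We first minimize over the orbit of $T^*$, and then show that this orbit contains every $D$. The first step uses the following classical fact.

**Lemma 2 (side product).** *If $|\det X|=1$, then $h(X):=\|Xp_1\|\,\|Xp_2\|\,\|Xp_3\|\ge1$, with equality only if $X$ is orthogonal.*

*Proof.* The vectors $Xp_i$ sum to zero, so they are the sides of a triangle. Let $\theta_k$ be the angle opposite $Xp_k$. For $\{i,j,k\}=\{1,2,3\}$,

$$
\|Xp_i\|\,\|Xp_j\|\sin\theta_k=|\det(Xp_i,Xp_j)|=\sqrt3/2 .
$$

Multiplying these three equations gives $h(X)^2\prod_k\sin\theta_k=(\sqrt3/2)^3$. The angles sum to $\pi$ and $\log\sin$ is strictly concave, so $\prod_k\sin\theta_k\le(\sqrt3/2)^3$. Thus $h(X)\ge1$, and equality forces an equilateral triangle with unit sides. In that case $X$ preserves the lengths of $p_1$, $p_2$ and $p_1+p_2$, so it is orthogonal. ∎

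The second step uses the real case of de Groote's theorem [4], which Appendix B proves from first principles.

**Proposition 3 (one orbit).** *For every exact real rank-7 decomposition $D$, there are a sandwich $g$ and a set $L$ of three distinct lines such that $D\cdot g=D_L$.*

*Proof of Theorem 1.* **Step 1: the orbit of $T^*$.** Write $g=(X^\top,Y^\top,Z^\top)$. Scaling $X$, $Y$ or $Z$ changes none of the seven tensors of $T^*\cdot g$, so we may assume that all three determinants are $\pm1$.

The term $I\otimes I\otimes I$ becomes $XY^{-1}\otimes YZ^{-1}\otimes ZX^{-1}$. Every $A\in M_2$ satisfies $\|A\|^2\ge2|\det A|$, so this term has

$$
\lambda_0^2\ge8. \tag{4}
$$

Now let $(x,y,z)$ be an ordering of $p_1,p_2,p_3$. By (2), the matrix $XP_{xz}Y^{-1}$ sends $v$ to $\pm\frac{2}{\sqrt3}\det(v,Yz)\,Xx$, so its norm is $\frac2{\sqrt3}\|Xx\|\,\|Yz\|$. The term indexed by $(x,y,z)$ therefore has norm

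$$
\lambda_{xyz}=\Bigl(\tfrac2{\sqrt3}\Bigr)^{3}\,\|Xx\|\,\|Yz\|\cdot\|Yy\|\,\|Zx\|\cdot\|Zz\|\,\|Xy\| .
$$

Across the six orderings, each $p_i$ occupies each position twice. Hence

$$
\prod_{(x,y,z)}\lambda_{xyz}=\Bigl(\tfrac2{\sqrt3}\Bigr)^{18}\bigl(h(X)h(Y)h(Z)\bigr)^4. \tag{5}
$$

Apply AM–GM to the six numbers $\lambda_{xyz}^2$. Together with (4) and Lemma 2, this gives

$$
\Phi(T^*\cdot g)\ \ge\ 8+6\Bigl(\frac43\Bigr)^{3}\bigl(h(X)h(Y)h(Z)\bigr)^{4/3}\ \ge\ 8+\frac{128}{9}=\frac{200}9 .
$$

If equality holds, then $X,Y,Z$ are orthogonal by Lemma 2. Conversely, if they are orthogonal, then $\lambda_0^2=8$ and every $\lambda_{xyz}^2=(4/3)^3$, so equality holds.

**Step 2: the whole class.** By Proposition 3 and Section 2.2, every $D$ lies in the orbit of $T^*$. Both assertions now follow from Step 1. ∎

Table 1 matches each component of the earlier proof with its replacement.

| Logical role | In [2] | Here |
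|---|---|---|
| Minimum on the orbit | Polar decomposition, geodesic convexity, vanishing moment map | AM–GM and Lemma 2 |
| Uniqueness up to gauge | Symbolic Hessian and uniqueness of geodesics | Equality in Lemma 2 |
| Extension to the class | De Groote's theorem, cited | Dimension count, proved in Appendix B |

*Table 1: Components of the two proofs.*

### 3.2 Other Exponents and the $\Gamma$ Optimum

The exponent $2$ plays no special role. For any $\kappa>0$, applying AM–GM to the numbers $\lambda_{xyz}^\kappa$ and using (4) and (5) gives

$$
\sum_r\lambda_r^\kappa\ \ge\ (2\sqrt2)^\kappa+6\Bigl(\frac{8}{3\sqrt3}\Bigr)^{\kappa}.
$$

Equality again holds exactly on the gauge class of $T^*$. At $\kappa=1$ the left side is the growth factor $\Gamma$. We thus recover $\Gamma_{\min}=2\sqrt2+16/\sqrt3$, for which [2] gives a separate convexity argument.

## 4 Conclusion

A dimension count shows that every real seven-product algorithm comes from three lines in the plane. A change of basis turns those lines into three triangles, and $\Phi$ is least exactly when all three are equilateral. This proves the optimality theorem of [2] in full, including its equality case. The fp8 error model and the measurements of [2] are separate from that theorem and are not addressed here.

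# Technical Appendix

## A Coordinates of the Balanced Decomposition

This appendix verifies the identity $T^*=D_{L^*}$ from Section 2.2. Let $a,b,c$ be the lines spanned by $e_1$, $e_2$, $e_1-e_2$. Their projections are

$$
\begin{aligned}
P_{ab}&=E_{11},&P_{ac}&=E_{11}+E_{12},&P_{bc}&=E_{21}+E_{22},\\
P_{ba}&=E_{22},&P_{ca}&=E_{22}-E_{12},&P_{cb}&=E_{11}-E_{21}.
\end{aligned}
$$

Strassen's product I is the term $I\otimes I\otimes I$. His other six products are the remaining terms of (3):

| Product | Tensor | $(x,y,z)$ |
|---|---|---|
| II | $(E_{21}+E_{22})\otimes E_{11}\otimes(E_{12}-E_{22})$ | $(b,a,c)$ |
| III | $E_{11}\otimes(E_{12}-E_{22})\otimes(E_{21}+E_{22})$ | $(a,c,b)$ |
| IV | $E_{22}\otimes(E_{21}-E_{11})\otimes(E_{11}+E_{12})$ | $(b,c,a)$ |
| V | $(E_{11}+E_{12})\otimes E_{22}\otimes(E_{21}-E_{11})$ | $(a,b,c)$ |
| VI | $(E_{21}-E_{11})\otimes(E_{11}+E_{12})\otimes E_{22}$ | $(c,a,b)$ |
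| VII | $(E_{12}-E_{22})\otimes(E_{21}+E_{22})\otimes E_{11}$ | $(c,b,a)$ |

So Strassen's decomposition is $D_{\{a,b,c\}}$, and $T^*=D_{L^*}$ with $L^*=T_\rho^\top\{a,b,c\}$. Since $\rho^{-2}=\sqrt3/2$, the matrix $\rho^{-1}T_\rho^\top$ sends $e_1$, $-e_2$, $e_2-e_1$ to

$$
p_1=\bigl(\tfrac{\sqrt3}2,\tfrac12\bigr),\qquad p_2=(0,-1),\qquad p_3=\bigl(-\tfrac{\sqrt3}2,\tfrac12\bigr).
$$

These are unit vectors with sum zero.

## B Proof of the Rank-7 Classification

This appendix proves Proposition 3. Any trilinear expression in $(U,V,W)$ may be applied to both sides of (1). Three such expressions give, for all $B,C\in M_2$,

$$
\sum_{r=0}^6\operatorname{tr}(W_rC)\,U_rBV_r=\sum_{i,j,k}C_{ik}B_{jj}E_{ik}=\operatorname{tr}(B)\,C, \tag{B.1}
$$

$$
\sum_{r=0}^6U_rW_rV_r=\sum_{i,j,k}E_{ij}E_{ki}E_{jk}=I, \tag{B.2}
$$

$$
\sum_{r=0}^6\tau_r=8,\qquad\text{where }\tau_r:=\operatorname{tr}(U_rV_rW_r). \tag{B.3}
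$$

The *cyclic shift* $(U,V,W)\mapsto(V,W,U)$, applied to every term, preserves (1). Neither cyclic shifts nor sandwiches change the numbers $\tau_r$.

### B.1 The dimension count

Write $[U,A]=UA-AU$ and $\mathcal N_r=\{[U_r,A]:A\in M_2\}$. Then $\dim\mathcal N_r\le2$, because $U_r$ either is scalar or commutes with the two independent matrices $I$ and $U_r$.

**Lemma 4.** *Suppose that $U_0=I$. Then for all $r,s\in\{1,\dots,6\}$:*

*(a) $[U_r,\,V_sW_rN]=\delta_{rs}N$ for every $N\in\mathcal N_s$;*

*(b) $\operatorname{tr}(V_rW_r)=0$ and $\tau_r=1$.*

*Proof.* (a) Let $M_2^0$ be the three-dimensional space of traceless matrices, and let $\mathcal H$ be the twelve-dimensional space of linear maps $f:M_2^0\to M_2$. Given $f$ and $r$, there is a matrix $A_r$ such that

$$
\operatorname{tr}(W_rf(S))=\operatorname{tr}(A_rS)\qquad\text{for all }S\in M_2^0 .
$$

It is unique up to adding a multiple of $I$. So $N_r(f):=[U_r,A_r]\in\mathcal N_r$ is well defined and linear in $f$, and $N_0(f)=0$. We claim that

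$$
f(S)=\sum_{r=1}^6N_r(f)\,S\,V_r. \tag{B.4}
$$

It suffices to check this for the maps $f(S)=\operatorname{tr}(AS)\,C$, which span $\mathcal H$. For such a map, $N_r(f)=\operatorname{tr}(W_rC)[U_r,A]$. Restoring the zero term $r=0$ and using (B.1) twice, the right side of (B.4) becomes

$$
\sum_{r=0}^6\operatorname{tr}(W_rC)\,(U_rASV_r-AU_rSV_r)=\operatorname{tr}(AS)\,C-\operatorname{tr}(S)\,AC=f(S).
$$

By (B.4), the linear map

$$
\mathcal N_1\times\dots\times\mathcal N_6\to\mathcal H,\qquad(N_1,\dots,N_6)\mapsto\Bigl(S\mapsto\sum_rN_rSV_r\Bigr)
$$

is onto. Its domain has dimension at most $12$. Hence the map is bijective and each $\mathcal N_r$ has dimension exactly $2$. In particular, the coefficients in (B.4) are unique.

Now take $f(S)=NSV_s$ with $N\in\mathcal N_s$. Uniqueness gives $N_r(f)=\delta_{rs}N$. On the other hand, $\operatorname{tr}(W_rNSV_s)=\operatorname{tr}(V_sW_rNS)$, so $N_r(f)=[U_r,V_sW_rN]$ by definition.

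(b) Put $G=V_rW_r$ and $U=U_r-\frac12\operatorname{tr}(U_r)I$. Then $U\ne0$, since $\mathcal N_r\neq0$. Inside $M_2^0$, the plane $\mathcal N_r$ meets the plane of symmetric matrices in some $N=[U,A]\neq0$. A nonzero real symmetric traceless $2\times2$ matrix is invertible, so $N$ is invertible.

Since $U$ is traceless, $U^2$ is scalar, and so $UN+NU=[U^2,A]=0$. Part (a) with $s=r$ now reads

$$
N=UGN-GNU=(UG+GU)N .
$$

Cancelling $N$ and applying the polarized Cayley–Hamilton identity for traceless $U$, we get

$$
I=UG+GU=\operatorname{tr}(G)\,U+\operatorname{tr}(UG)\,I .
$$

The matrices $U$ and $I$ are independent. Hence $\operatorname{tr}G=0$ and $\tau_r=\operatorname{tr}(UG)=1$. ∎

### B.2 Recovering the three lines

*Proof of Proposition 3.* The argument has three steps.

**(1) After a sandwich, one term is $I\otimes I\otimes I$.** Read (1) as an identity between Kronecker products. Its left side is an $8\times8$ permutation matrix, which is not a sum of seven matrices of rank at most one. So some term has an invertible factor.

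Given any such term, a cyclic shift and a sandwich make its first factor $I$. By Lemma 4(b) the other six terms have $\tau=1$, and by (B.3) the given term has $\tau=2$. Hence only one term has an invertible factor. Number it $0$. For $r\ge1$ the factors are singular, and they are nonzero because $\tau_r=1$, so they all have rank one.

The assertion of this step is unaffected by cyclic shifts, so we may assume $U_0=I$. For $r\ge1$ write $V_r=ab^\top$ and $W_r=cd^\top$. Lemma 4(b) gives $(b^\top c)(d^\top a)=0$, while $\tau_r\neq0$ gives $b^\top c\ne0$. Thus $d^\top a=0$, that is,

$$
W_rV_r=0\qquad(1\le r\le6). \tag{B.5}
$$

Now (B.2) reduces to $W_0V_0=I$. The sandwich $(I,I,V_0^\top)$ therefore makes $U_0=V_0=W_0=I$, which we assume from here on.

**(2) Each other term has the form in (3).** The derivation of (B.5) now applies to the decomposition and to both of its cyclic shifts. So for $r\ge1$,

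$$
W_rV_r=U_rW_r=V_rU_r=0 .
$$

Let $x_r,y_r,z_r$ be the images of $U_r,V_r,W_r$. By these equations, the respective kernels are $z_r,x_r,y_r$. Since $\tau_r\ne0$, none of $U_rV_r$, $V_rW_r$, $W_rU_r$ vanishes, so the three lines are distinct. Dropping the index, the term is thus a multiple of $P_{xz}\otimes P_{yx}\otimes P_{zy}$.

Choose spanning vectors with $x+y+z=0$. Applying $P_{zy}$, $P_{yx}$, $P_{xz}$ in turn sends $x\mapsto-z\mapsto y\mapsto-x$. So the rank-one matrix $P_{xz}P_{yx}P_{zy}$ has trace $-1$. Since $\tau_r=1$, the multiple is $-1$.

**(3) For $r\ne s$, the triples $(x_r,y_r,z_r)$ and $(x_s,y_s,z_s)$ are different orderings of the same three lines.** This is clear if $(x_s,y_s,z_s)=(z_r,x_r,y_r)$. Otherwise, after a cyclic shift, we may assume $x_s\ne z_r$. Then $V_sW_r$ has rank one, with image $y_s$ and kernel $y_r$.

For $\ell\in\{x_s,z_s\}$, let $N_\ell$ be a matrix whose image and kernel both equal $\ell$. Then $[P_{x_sz_s},N_\ell]=\pm N_\ell$, so $N_\ell\in\mathcal N_s$. By Lemma 4(a), the matrix $V_sW_rN_\ell$ commutes with $U_r$.

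If $\ell\ne y_r$, this matrix has image $y_s$ and kernel $\ell$. These two distinct lines are then invariant under $U_r$, whose only invariant lines are $x_r$ and $z_r$. So for each of the two choices of $\ell$,

$$
\ell=y_r\qquad\text{or}\qquad\{y_s,\ell\}=\{x_r,z_r\}.
$$

Neither alternative can hold for both choices, so one choice satisfies the first and the other satisfies the second. It follows that $\{x_s,y_s,z_s\}=\{x_r,y_r,z_r\}$ and $y_s\ne y_r$, as claimed.

The six triples are therefore the six orderings of a single set $L$ of three lines, and the decomposition is $D_L$. ∎
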